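# Rate-Optimal Spline Prediction in Functional Linear Regression with Functional Response, from Independent Curves to Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prchal and Sarda studied the consistency of a penalized tensor product spline estimator for bounded curves that are independent or form a stationary ARH(1) process. We obtain its optimal prediction rate in a model containing both cases. The predictors follow an autoregression with a compact operator and i.i.d. centered innovations of finite variance, and the errors are martingale differences with bounded conditional variance. Suppose that the kernel lies in a Sobolev ball of the order $m$ of the penalty, the innovation eigenvalues are $O(j^{-b})$, the unpenalized polynomials are identifiable, and enough knots are used. Then the squared one-step prediction error has the minimax order $n^{-(2m+b)/(2m+b+1)}$ in probability, for both a deterministic and a data-driven penalty parameter. The bound is uniform over compact families of operators with spectral radius at most $1+O(1/n)$, and so covers unit roots of any order. For the deterministic parameter, this range of spectral radii cannot be enlarged.

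*Key words:* Functional response, ARH(1), unit roots, B-splines, penalized least squares, minimax rate.

## 1 Introduction

Linear models for curves are a standard tool of functional data analysis; see Ramsay and Silverman [1] for independent samples and Bosq [2] for time series. Curves recorded over time, such as mortality or yield curves, are often very persistent, and it is hard to decide whether they are stationary. One would like a prediction method whose accuracy does not depend on that decision.

We consider centered random functions in $H=L^2[0,1]$ linked by

$$Y_i(t)=\int_0^1X_i(s)\beta(s,t)\,ds+\varepsilon_i(t),\qquad i=1,\dots,n.\tag{1}$$

Extending Cardot et al. [3], Prchal and Sarda [4] estimate $\beta$ by tensor product B-splines with a thin plate penalty. Their theorems state that the prediction error is $o_P(1)$ when the predictors are bounded and either independent or generated by a stationary ARH(1) process. They leave open the optimal rate and the automatic choice of the penalty parameter.

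For independent data, optimal rates are now known for several other estimators. We refer to Crambes et al. [5] for a scalar response, and to Crambes and Mas [6], Lian [7], Sun et al. [8], Dette and Tang [9] and Yan and Yao [10] for a functional one. Stationary autoregressions are treated by Wang et al. [11] and by Mas and Roche [12]. The latter prove that a ridge predictor is minimax in mean square over classes defined through the covariance eigenbasis. They require an autoregression operator of norm less than one, a range condition linking it to the noise covariance, and more than four moments.

For functional autoregressions with unit roots, representation theorems are due to Beare and Seo [13] and Franchi and Paruolo [14], and Nam and Seo [15] study regression on cointegrated curves. In finite dimension, Ghai et al. [16] and Tsiamis and Pappas [17] bound the cumulative prediction error for systems of spectral radius one. We know of no minimax prediction rate for model (1) that holds uniformly across stationary and integrated predictors.

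We prove such a rate for the estimator of [4], under the moment and identifiability conditions of Section 2 and with enough knots. The exponent is the one familiar from independent data. What is new is that it holds with no logarithmic loss up to spectral radius $1+O(1/n)$, with only two moments, and without relating $\beta$ to any eigenbasis. The estimator is recalled in Section 3, and a data-driven penalty is given in Section 4. Section 5 contains the upper bounds, matching lower bounds, and a proof that the deterministically tuned estimator loses the rate beyond $1+O(1/n)$. Proofs are in the Appendix.

## 2 Regression and autoregression in one model

For a kernel $f\in L^2([0,1]^2)$ and $x\in H$, write $fx=\int_0^1x(s)f(s,\cdot)\,ds$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or kernel, and the operator norm of an operator. We complete (1) by

$$X_{i+1}=AX_i+\eta_i,\qquad i=1,\dots,n,\tag{2}$$

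where $A$ is an unknown operator. We observe $X_1,\dots,X_{n+1}$ and $Y_1,\dots,Y_n$, and wish to estimate $\beta X_{n+1}$, the best predictor of the next response.

### 2.1 Conditions

Fix an integer $m\ge1$ and numbers $b,M\ge1$. Fix also a set $\mathcal A$ of compact operators on $H$ that is compact in operator norm. The integral operators whose kernels have Sobolev norm $\|f\|_{H^m}\le M$ form such a set, by Rellich's theorem, and we suppose that $\mathcal A$ contains them.

Let $(\mathcal F_i)$ be a filtration such that $X_1$ is $\mathcal F_0$-measurable and $(\varepsilon_i,\eta_i)$ is $\mathcal F_i$-measurable. The model may depend on $n$.

**(C.1)** The $\eta_i$ are centered and identically distributed, and $\eta_i$ is independent of $\mathcal F_{i-1}$. Their covariance operator $\Sigma$ has trace at most $M$ and $j$-th eigenvalue at most $Mj^{-b}$. Also $\mathsf E\|X_1\|^2\le n^M$.

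**(C.2)** $\mathsf E(\varepsilon_i\mid\mathcal F_{i-1})=0$ and $\mathsf E(\|\varepsilon_i\|^2\mid\mathcal F_{i-1})\le M$.

**(C.3)** $A\in\mathcal A$, and its spectral radius satisfies $\operatorname{spr}A\le1+M/n$.

**(C.4)** Let $U^*=\sum_{0\le j\le M}A^j\eta_{j+1}$. For every real $y$ and every polynomial $p$ of degree less than $m$ with $\|p\|=1$,
$$\mathsf P\big(|\langle p,U^*\rangle-y|\ge1/M\big)\ge1/M.$$

**(C.5)** $\|\beta\|_{H^m}\le M$.

For $b=1$ the eigenvalue bound follows from the trace bound. The dependence between $\varepsilon_i$ and $\eta_i$ is unrestricted. Condition (C.3) allows eigenvalues anywhere on or near the unit circle, with nontrivial Jordan blocks.

Condition (C.4) concerns only the directions that the penalty does not control. In a fixed model, it holds for some $M$ as soon as no nonzero polynomial of degree less than $m$ is almost surely orthogonal to every $A^j\eta_1$. Indeed, by finite dimension, some finite sum $U=\sum_{j\le\ell}A^j\eta_{j+1}$ then makes every $\langle p,U\rangle$ nondegenerate. If (C.4) failed for all $M$, it would fail for this shorter sum. A limit point of the offending polynomials would then make $\langle p,U\rangle$ constant.

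### 2.2 The two classical settings

*Independent regression* is the case $A=0$, $\eta_i=X_{i+1}$. *Autoregression* is the case $Ax=\beta x$, $\eta_i=\varepsilon_i$, $Y_i=X_{i+1}$; here (C.5) already gives $A\in\mathcal A$.

If $\operatorname{spr}A<1$, the stationary covariance is $\Gamma_X=\sum_jA^j\Sigma A^{*j}$. The assumption $\operatorname{Ker}\Gamma_X=\{0\}$ of [4] therefore implies (C.4) for some $M$.

## 3 B-splines estimator

Let $\mathcal S$ be the tensor product of the spline spaces of degrees $q_1,q_2\ge m$ on $k_1$ and $k_2$ equal subintervals of $[0,1]$. Put $k=\min(k_1,k_2)$ and

$$\mathsf{Pen}(f)=\sum_{l=0}^m\binom ml\big\|\partial_s^l\partial_t^{m-l}f\big\|^2.$$

The estimator of [4] is

$$\widehat\beta=\arg\min_{f\in\mathcal S}\ \frac1n\sum_{i=1}^n\|Y_i-fX_i\|^2+\varrho\,\mathsf{Pen}(f),\tag{3}$$

where we take the solution of least norm if there are several. It is applied to the curves as observed, without differencing or estimating a nonstationary subspace.

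With $\nu_n=\max_{i\le n+1}\mathsf E\|X_i\|^2$, we measure the approximation error by

$$\mathcal B(\varrho)=\min_{g\in\mathcal S}\big\{\nu_n\|\beta-g\|^2+\varrho\,\mathsf{Pen}(g)\big\}.$$

By the Jackson and inverse inequalities for splines (Schumaker [18], Chapter 6), the $L^2$ projections $\pi_j$ onto the two univariate spaces satisfy
$$\|u-\pi_ju\|\le Ck_j^{-m}\|u\|_{H^m},\qquad \|\pi_ju\|_{H^l}\le C\|u\|_{H^l}\quad(0\le l\le m).$$
Taking $g=(\pi_1\otimes\pi_2)\beta$ gives, under (C.5),

$$\mathcal B(\varrho)\le C(\nu_nk^{-2m}+\varrho).\tag{4}$$

## 4 Choice of the parameters

Let $\mathcal H$ be the space $H^m[0,1]$ with norm $\|u\|_m^2=\|u\|^2+\|u^{(m)}\|^2$, and let $\mathcal K$ be its reproducing kernel. Denote by $\boldsymbol G_j$ the $j\times j$ matrix with entries $\iint X_i(s)\mathcal K(s,s')X_l(s')\,ds\,ds'$. Set

$$D_j(\lambda)=\log\det(\boldsymbol I+\lambda^{-1}\boldsymbol G_j),\qquad\omega_n=\exp\sqrt{\log n}.$$

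We use only that $\omega_n$ grows faster than every power of $\log n$ and more slowly than every power of $n$. Define

$$\widehat\varrho=\frac1n\min\big\{\lambda\in\{\omega_n,2\omega_n,4\omega_n,\dots\}:D_n(\lambda)\le\lambda\big\}.\tag{5}$$

Like the critical radius of Bartlett et al. [19], this rule balances the penalty against an empirical complexity. It requires no knowledge of $A$, $\Sigma$, $b$ or $M$.

The number of knots will need only a lower bound, in terms of $\nu_n$. Lemma 1 gives $\nu_n\le n^C$, so a polynomial number of knots serves the whole class.

## 5 Convergence results

Put

$$\mathcal E_n=\|\widehat\beta X_{n+1}-\beta X_{n+1}\|^2,\qquad a=2m+b,\qquad\psi_n=n^{-a/(a+1)}.$$

We say that $\mathcal E_n=O_P(u_n)$ *uniformly* if, for each $\alpha>0$, there are $C$ and $n_0$ such that $\mathsf P(\mathcal E_n>Cu_n)\le\alpha$ for all $n\ge n_0$ and all models considered. Here $C$ and $n_0$ depend only on $\alpha,m,q_1,q_2,b,M$ and $\mathcal A$.

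**Theorem 1** *Under (C.1), (C.3) and (C.4), with probability tending to one uniformly, problem (3) has a unique solution for all $\varrho>0$ and all $k_1,k_2$.*

The next theorem is our main result.

**Theorem 2** *Assume (C.1)–(C.4). The following bounds hold uniformly.*

*(i) For any $\beta\in L^2([0,1]^2)$, any $k_1,k_2$, and any deterministic $\varrho\in[\omega_n/n,1]$,*
$$\mathcal E_n=O_P\Big(\mathcal B(\varrho)+\frac{\varrho^{-1/a}+\log^2n}{n}\Big).$$

*(ii) If (C.5) holds, $\varrho=\psi_n$ and $k^{2m}\ge\nu_n/\psi_n$, then $\mathcal E_n=O_P(\psi_n)$.*

*(iii) If (C.5) holds, $\varrho=\widehat\varrho$ and $k^{2m}\ge n\nu_n$, then $\mathcal E_n=O_P(\psi_n)$.*

For $m=2$, the rate is $n^{-5/6}$ with no information on the eigenvalues, and $n^{-6/7}$ for Brownian innovations.

For stationary predictors we also control the criterion of Theorem 2 in [4], namely $\|f\|_{\Gamma_X}^2=\int\langle\Gamma_Xf(\cdot,t),f(\cdot,t)\rangle\,dt$. Let $\mathsf E_{\boldsymbol X}$ denote expectation given $X_1,\dots,X_n$.

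**Theorem 3** *Assume (C.1)–(C.4), with $A$ fixed, $\operatorname{spr}A<1$ and $(X_i)$ stationary. Suppose that either $\|X_1\|\le M$ a.s., or $\mathsf E\langle u,X_1\rangle^4\le M\langle\Gamma_Xu,u\rangle^2$ for all $u\in H$. Then statements (i)–(iii) hold with $\mathcal E_n$ replaced by $\|\widehat\beta-\beta\|_{\Gamma_X}^2$ or by $\mathsf E_{\boldsymbol X}\|\widehat\beta-\beta\|_{\Gamma_X}^2$. The constants may also depend on $A$.*

*For i.i.d. pairs with bounded predictors, (C.2) may be weakened to $\mathsf E\|\varepsilon_1\|^2\le M$ and $\mathsf E\,X_1\otimes\varepsilon_1=0$. Both quantities are then $O_P(\mathcal B(\varrho)+1/(n\varrho))$ for $\varrho$ as in (i).*

When $\nu_n$ is bounded, (4) and the density of $H^m$ in $L^2$ show that $\mathcal B(\varrho)\to0$ for every fixed $\beta\in L^2$ as $\varrho\to0$ and $k\to\infty$. Thus, for $\varrho\ge\omega_n/n$, consistency in the two settings of [4] needs neither smoothness of $\beta$ nor the restriction $k_1k_2=o(n\varrho)$ imposed there.

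We turn to optimality. In the last two theorems, $M$ exceeds a constant depending on $m$ and $b$.

**Theorem 4** *There is $c>0$ such that, for large $n$ and every predictor $\widehat Y$ based on the observations,*
$$\sup\ \mathsf P\big(\|\widehat Y-\beta X_{n+1}\|^2\ge c\,\psi_n\big)\ge1/2.$$
*The supremum is over the models satisfying (C.1)–(C.5) in any one of three classes: independent regressions, stationary autoregressions, or autoregressions with eigenvalue $1$.*

*If the radius bound in (C.3) is replaced by $1+\delta$, with $0\le\delta\le1$, the same inequality holds over autoregressions with $\psi_n+\delta$ in place of $\psi_n$.*

In particular, no predictor is uniformly consistent for a fixed $\delta>0$. This agrees with the results of Fuller and Hasza [20] on scalar least squares. For the spline estimator, the loss begins much earlier.

**Theorem 5** *Let $\delta_n\le1$ and $n\delta_n\to\infty$. Let $\varrho\to0$ be deterministic with $n\varrho\ge\omega_n$. There are $c>0$ and autoregressions satisfying (C.1), (C.2), (C.4) and (C.5), with $\operatorname{spr}A=1+\delta_n$, such that for any numbers of knots*
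$$\mathsf P(\mathcal E_n\ge c\,n\delta_n\varrho)\to1.$$

Hence the estimator of Theorem 2(ii) has rate $\psi_n$ uniformly over spectral radii at most $1+\delta_n$ if and only if $\delta_n=O(1/n)$.

## 6 Final remarks

Within (C.1)–(C.5), persistence of the predictors leaves the optimal rate and penalty unchanged. It enters the tuning only through the number of knots we require. Condition (C.4) can be dropped from Theorems 1–3 if $\|f\|^2$ is added to the penalty, in the spirit of [5]. It serves only to obtain (A.8), which is then immediate.

Our bounds are in probability, concern fully observed curves, and have constants that are not numerically sharp. Rule (5) adapts to the design but not to the smoothness of $\beta$. We do not know whether another tuning or another predictor attains $\psi_n$ in the range $1/n\ll\delta_n\le\psi_n$.

## A Proofs

Throughout, $n$ is large, $C$ and $c$ are positive constants as in Section 5, and $o(1)$ terms are uniform. We write $x^{\otimes2}=x\otimes x$, $\omega=\omega_n$, and $\preceq$ for the order of quadratic forms.

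Let $T:H\to\mathcal H$ be the adjoint of the embedding, so that $\langle Tx,u\rangle_m=\langle x,u\rangle$. Its singular values satisfy $s_j(T)\le Cj^{-m}$. We have
$$D_j(\lambda)=\phi\Big(\lambda^{-1}\sum_{i\le j}(TX_i)^{\otimes2}\Big),\qquad\phi(G)=\log\det(I+G).$$
On nonnegative trace class operators, $\phi$ is increasing, concave and subadditive.

### Preliminary lemmas

**Lemma 1** *There is $r\ge1$ such that each $A\in\mathcal A$ commutes with a projection $\Pi$ of rank at most $r$ satisfying $\|A^j(I-\Pi)\|\le C2^{-j}$ for $j\ge0$. Under (C.1) and (C.3), $\|A^j\|\le C(j+1)^r$ for $j\le n$, and $\nu_n\le n^C$.*

*Proof.* For $A_0\in\mathcal A$, choose a circle centered at zero, of radius less than $1/2$, that avoids its spectrum. For $A$ near $A_0$, the resolvent is uniformly bounded on this circle. The Riesz projection $\Pi$ for the spectrum outside the circle satisfies
$$A^j(I-\Pi)=\frac1{2\pi\mathrm i}\oint z^j(z-A)^{-1}dz.$$
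It has finite rank and is continuous in $A$, so its rank is locally constant. A finite cover of $\mathcal A$ gives the first claim.

On the range of $\Pi$, a Schur form of $A$ is the sum of a diagonal matrix of norm at most $1+M/n$ and a strictly triangular matrix of norm at most $C$. Products containing $r$ strictly triangular factors vanish. Expanding the $j$-th power bounds $\|A^j\|$, and iterating (2) bounds $\nu_n$. □

The next lemma is a Hilbert space form of an argument of Lai and Wei [21].

**Lemma 2** *Let $z_i$ be predictable Hilbert-valued variables. Let $\xi_i$ be Hilbert-valued martingale differences whose conditional second moments are at most $\sigma^2$. For $\lambda>0$ put*
$$V_j=\lambda I+\sum_{i\le j}z_i^{\otimes2},\qquad S_ju=\sum_{i\le j}\langle z_i,u\rangle\xi_i,\qquad Q_j=\|S_jV_j^{-1/2}\|_{HS}^2,$$
*and $D_j=\log\det(V_j/\lambda)$. Then $\mathsf EQ_j\le\sigma^2\mathsf ED_j$, and $\mathsf E(Q_j;D_j\le d)\le\sigma^2d$ for every $d>0$.*

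*Proof.* The operator $V_j$ is predictable and $V_j^{-1}\preceq V_{j-1}^{-1}$. Hence the expectation of $Q_j$ given the past is at most $Q_{j-1}+\sigma^2\langle z_j,V_j^{-1}z_j\rangle$. Moreover,
$$\langle z_j,V_j^{-1}z_j\rangle=1-e^{-(D_j-D_{j-1})}\le D_j-D_{j-1}.$$
Summation gives the first claim. For the second, multiply by $1\{D_j\le d\}$ before summing. This indicator is predictable and nonincreasing in $j$. □

**Lemma 3** *Under (C.1) and (C.3), $\mathsf ED_n(\lambda)\le C\{(n/\lambda)^{1/a}+\log^2n\}$ for $\lambda\ge1$.*

*Proof.* With $A_j=A^j(I-\Pi)$, write
$$X_i=\Pi X_i+A_{i-1}X_1+\sum_{j\le i-2}A_j\eta_{i-1-j}.$$
The tensor square of $X_i$ is at most three times the sum of those of the three terms. By subadditivity of $\phi$, we may treat them separately.

The first terms lie in a space of dimension at most $r$, and contribute at most $r\log(1+Cn\nu_n)\le C\log n$ in expectation. The second terms contribute at most $\sum_i\log(1+C4^{-i}n^M)\le C\log^2n$.

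For the third terms, note that
$$s_{2l-1}(TA_j\Sigma^{1/2})\le s_l(T)\|A_j\|s_l(\Sigma^{1/2})\le C2^{-j}l^{-a/2}.$$
By Jensen's inequality and subadditivity, their contribution is at most
$$\sum_j\phi\Big(\frac{3n}\lambda TA_j\Sigma A_j^*T^*\Big)\le\sum_{j\ge0}\sum_{l\ge1}\log\Big(1+\frac{Cn}{\lambda4^jl^a}\Big)\le C(n/\lambda)^{1/a}.$$
The last step uses $\int_0^\infty\log(1+xy^{-a})\,dy=Cx^{1/a}$. □

The key lemma compares the last state of a finite-dimensional autoregression with its distant past. The Cayley–Hamilton theorem is used for related purposes in [16,17], and averaging over lags appears in Chen et al. [22]. We add an exchangeability argument, which gives the order $1/N$ for every innovation law.

**Lemma 4** *Let $w_{i+1}=Bw_i+\zeta_i$ in a Euclidean space of dimension at most $r$, with $w_1$ arbitrary and the $\zeta_i$ i.i.d. Let $K\ge2$ and $N\ge4Kr$ be integers, and suppose $\operatorname{spr}B\le1+M/N$. With probability at least $1-4r/K$,*
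$$w_N^{\otimes2}\preceq\frac{CK^2}N\sum_{1\le i\le N-N/(4Kr)}w_i^{\otimes2},$$
*where $C$ depends only on $r$ and $M$.*

*Proof.* Put $h_0=\lfloor N/(2Kr)\rfloor\ge N/(4Kr)$ and fix an integer lag $h\in[h_0,2h_0)$. Let $\sum_{l=0}^rp_lz^{r-l}$ be the characteristic polynomial of $B^h$, multiplied by a power of $z$ if the dimension is less than $r$. Then $p_0=1$ and $\sum_l|p_l|\le\gamma:=(1+e^M)^r$. Define
$$y_j=\sum_{l=0}^rp_lw_{N-(jr+l)h},\qquad0\le j<K.$$

Express the states in $y_j$ through $w_{N-(j+1)rh}$ and the later innovations. The coefficient of this state vanishes by the Cayley–Hamilton theorem. Thus $y_j$ is a function, the same for every $j$, of the $\zeta_i$ with $N-(j+1)rh\le i<N-jrh$. These blocks are disjoint, so the $y_j$ are i.i.d.

Let $G=\sum_jy_j^{\otimes2}$, with pseudoinverse $G^+$. The numbers $\langle y_j,G^+y_j\rangle$ are identically distributed, and their sum is at most $r$. So, with probability at least $1-2r/K$, we have $\langle y_0,G^+y_0\rangle\le1/2$. Call $h$ *good* in that case.

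For a good lag, $y_0^{\otimes2}\preceq G/2$, that is, $y_0^{\otimes2}\preceq\sum_{j\ge1}y_j^{\otimes2}$. Since $w_N=y_0-\sum_{l\ge1}p_lw_{N-lh}$, the Cauchy–Schwarz inequality gives
$$w_N^{\otimes2}\preceq4\gamma^2\sum_{l=1}^{Kr}w_{N-lh}^{\otimes2}.$$

By Markov's inequality, at least half of the $h_0$ lags are good with probability at least $1-4r/K$. Sum the last display over the good lags. Every index on the right lies in $[1,N-h_0]$ and occurs at most $Kr$ times. This proves the claim with $C=32r^2\gamma^2$. □

We now separate the recent innovations from the rest of each predictor. Let $L=\lceil C_0\log n\rceil$ and $n'=n-L$. For $i>L$, write $X_i=U_i+W_i+R_i$, where

$$U_i=\sum_{j<L}A^j\eta_{i-1-j},\qquad W_i=A^L\Pi X_{i-L},\qquad R_i=A^L(I-\Pi)X_{i-L}.$$

The $U_i$ are identically distributed. Each $U_i$ is independent of $\mathcal F_{i-L-1}$, while $W_i$ and $R_i$ are $\mathcal F_{i-L-1}$-measurable. By Lemma 1, for $C_0$ large enough,

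$$\mathsf E\|U_i\|^2\le CL^{2r+1},\qquad\mathsf E\sum_{i=L+1}^{n+1}\|R_i\|^2\le n^{-2}.\tag{A.1}$$

Put
$$\bar U_i=U_i1\{\|U_i\|^2\le\omega^{1/2}\},\qquad\bar\Gamma=\mathsf E\bar U_i^{\otimes2},\qquad\Xi=\sum_{i\le n'}X_i^{\otimes2}.$$
By (A.1), $\mathsf P(U_i\ne\bar U_i)=o(1/L)$.

**Lemma 5** *Assume (C.1), (C.3) and (C.4), and let $0<\alpha<1$. There are events $\Omega\subset\Omega'$, with $\mathsf P(\Omega)\ge1-\alpha$ and $\Omega'$ determined by $X_1,\dots,X_{n'+1}$, such that the following holds for all $u\in\mathcal H$. On $\Omega'$,*

$$\bar\Gamma+(A^LX_{n'+1})^{\otimes2}\preceq Cn^{-1}(\Xi+\omega I),\tag{A.2}$$

$$\|u\|^2\le C\big(n^{-1}\langle\Xi u,u\rangle+\|u^{(m)}\|^2\big).\tag{A.3}$$

*On $\Omega$, we have $U_{n+1}=\bar U_{n+1}$ and*

$$\sum_{i=n'+1}^{n+1}\langle u,X_i\rangle^2\le n^{-3/5}\big(\langle\Xi u,u\rangle+\omega\|u\|_m^2\big).\tag{A.4}$$

*Proof. Step 1.* We show that, with probability $1-o(1)$,

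$$\sum_{i=L+1}^{n+1}\|R_i\|^2\le\frac1n,\qquad n\bar\Gamma+\sum_{L<i\le n'}W_i^{\otimes2}\preceq C(\Xi+\omega I).\tag{A.5}$$

The first part follows from (A.1). For the second, split the $n''=n-2L$ indices $L<i\le n'$ into residue classes $\mathcal I$ modulo $L$.

Along each class, Lemma 2 applies with $z_i=W_i$, $\xi_i=U_i$ and $\lambda=1$. The $W_i$ lie in the range of $\Pi$, so the resulting variable $Q_{\mathcal I}$ has mean at most $CL^{2r+2}$. For $u\in H$,
$$2\Big|\sum_{\mathcal I}\langle u,U_i\rangle\langle u,W_i\rangle\Big|\le2Q_{\mathcal I}\|u\|^2+\frac12\Big(\|u\|^2+\sum_{\mathcal I}\langle u,W_i\rangle^2\Big).$$
Sum over the classes and use Markov's inequality. With probability $1-o(1)$,

$$\sum(U_i+W_i)^{\otimes2}\succeq\sum\bar U_i^{\otimes2}+\tfrac12\sum W_i^{\otimes2}-\omega I,\tag{A.6}$$

where the sums run over $L<i\le n'$.

Next we use Rudelson's inequality (Oliveira [23], Theorem 1, applied in the span of the vectors). For at most $n$ fixed vectors $v_i$ and independent random signs $\sigma_i$, it states that
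$$\mathsf E\Big\|\sum\sigma_iv_i^{\otimes2}\Big\|\le C\sqrt{\log n}\,\max_i\|v_i\|\,\Big\|\sum v_i^{\otimes2}\Big\|^{1/2}.$$
Take $v_i=(n''\bar\Gamma+\omega I)^{-1/2}\bar U_i$. These vectors are independent within a class, $\|v_i\|\le\omega^{-1/4}$, and $\sum\mathsf Ev_i^{\otimes2}\preceq I$. For $Z_{\mathcal I}=\|\sum_{\mathcal I}(v_i^{\otimes2}-\mathsf Ev_i^{\otimes2})\|$, symmetrization gives
$$\mathsf EZ_{\mathcal I}\le C\omega^{-1/4}\sqrt{\log n}\,(1+\mathsf EZ_{\mathcal I})^{1/2}.$$
Hence $\sum_{\mathcal I}\mathsf EZ_{\mathcal I}=o(1)$. When $\sum_{\mathcal I}Z_{\mathcal I}\le1/2$, we have $\sum\bar U_i^{\otimes2}\succeq\frac12(n''\bar\Gamma-\omega I)$. Together with (A.6) and $X_i^{\otimes2}\succeq\frac12(U_i+W_i)^{\otimes2}-\|R_i\|^2I$, this proves (A.5).

*Step 2.* Let $n'<i\le n+1$ and $2\le K\le L^2$. Apply Lemma 4 to $w_l=\Pi X_l$ with $N=i-L$, and map the result by $A^L$. Since $N-N/(4Kr)\le n'-L$, with probability at least $1-4r/K$ we have

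$$W_i^{\otimes2}\preceq CK^2n^{-1}\sum_{L<l\le n'}W_l^{\otimes2}.\tag{A.7}$$

Let $\Omega'$ be the event on which (A.5) holds and (A.7) holds for $i=n+1$ and $K=\lceil8r/\alpha\rceil$. Its probability is at least $1-\alpha/2-o(1)$. Since $A^LX_{n'+1}=W_{n+1}+R_{n+1}$, (A.2) follows.

*Step 3.* We claim that $\|u\|^2\le C(\langle\bar\Gamma u,u\rangle+\|u^{(m)}\|^2)$. Write $u=p+v$, where $p$ is the $L^2$ projection onto the polynomials of degree less than $m$. Poincaré's inequality gives $\|v\|\le C\|u^{(m)}\|$. So it suffices to treat $\|p\|=1$ and $\|v\|\le c_0$, for a small constant $c_0$.

In distribution, $U_i=U^*+U^{**}$ with independent summands. By (C.4), applied given $U^{**}$,
$$\mathsf P\big(|\langle p,U^*\rangle+\langle u,U^{**}\rangle|\ge1/M\big)\ge1/M.$$
Since $\mathsf E\|U^*\|^2\le C$, we can choose $c_0$ so that $\mathsf P(|\langle v,U^*\rangle|>1/(2M))\le1/(4M)$. Also $\mathsf P(U_i\ne\bar U_i)\le1/(4M)$. Therefore $\langle\bar\Gamma u,u\rangle\ge(2M)^{-3}$, which proves the claim. Inserting (A.2) and absorbing the term $C\omega n^{-1}\|u\|^2$ gives (A.3).

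*Step 4.* Write $F(u)=\langle\Xi u,u\rangle+\omega\|u\|_m^2$. On $\Omega'$, the Cauchy–Schwarz inequality and (A.2) give
$$\langle u,\bar U_i\rangle^2\le Ch_iF(u),\qquad h_i=\|(I+nT\bar\Gamma T^*)^{-1/2}T\bar U_i\|_m^2.$$
Since $\operatorname{tr}\bar\Gamma\le\omega$ and $m\ge1$, the eigenvalues of $T\bar\Gamma T^*$ satisfy $\mu_j\le C\omega j^{-3}$. Thus
$$\mathsf Eh_i=\sum_j\frac{\mu_j}{1+n\mu_j}\le C\omega^{1/3}n^{-2/3}.$$

With probability $1-o(1)$, the following three statements therefore hold over the indices $n'<i\le n+1$: the sum of the $h_i$ is at most $n^{-5/8}$; every $U_i$ equals $\bar U_i$; and every inequality (A.7) holds with $K=L^2$. Let $\Omega$ be the intersection of this event with $\Omega'$. On $\Omega$, by (A.5), the left side of (A.4) is at most $C(n^{-5/8}+L^5/n)F(u)\le n^{-3/5}F(u)$. □

### Proof of Theorem 1

For $f\in\mathcal S$ and $\lambda=n\varrho$, put
$$|f|_j^2=\sum_{i\le j}\|fX_i\|^2+\lambda\,\mathsf{Pen}(f).$$
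Apply (A.3) to $f(\cdot,t)$ and integrate in $t$. Since $\mathsf{Pen}(f)\ge\|\partial_s^mf\|^2$, on $\Omega'$ the equality $|f|_n=0$ implies $f=0$. The criterion (3) is then strictly convex. The event $\Omega'$ does not depend on $\varrho$ or the knots, and $\alpha$ is arbitrary. □

### Proof of Theorem 2

Let $\omega\le\lambda\le n$. Integrating (A.3) gives, on $\Omega'$,

$$\lambda\int\|f(\cdot,t)\|_m^2\,dt\le C|f|_{n'}^2.\tag{A.8}$$

Integrating (A.2) and (A.4) and using (A.8), we obtain for all $f\in\mathcal S$

$$\|f\|_{\bar\Gamma}^2+\|fA^LX_{n'+1}\|^2\le Cn^{-1}|f|_{n'}^2\quad\text{on }\Omega',\tag{A.9}$$

$$\sum_{i=n'+1}^{n+1}\|fX_i\|^2\le Cn^{-3/5}|f|_{n'}^2\quad\text{on }\Omega.\tag{A.10}$$

*Error within the sample.* For $j\in\{n',n\}$, let $\widehat\beta_j$ minimize $\sum_{i\le j}\|Y_i-fX_i\|^2+\lambda\mathsf{Pen}(f)$ over $\mathcal S$. Thus $\widehat\beta_n=\widehat\beta$. Define $Q_j$ as in Lemma 2, with $z_i=TX_i$ and $\xi_i=\varepsilon_i$. The Cauchy–Schwarz inequality for Hilbert–Schmidt operators gives
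$$\Big(\sum_{i\le j}\langle\varepsilon_i,fX_i\rangle\Big)^2\le Q_j\Big(\sum_{i\le j}\|fX_i\|^2+\lambda\int\|f(\cdot,t)\|_m^2\,dt\Big).$$
On $\Omega'$, this is at most $CQ_j|f|_j^2$. For $g\in\mathcal S$ and $f=\widehat\beta_j-g$, the normal equations read
$$|f|_j^2=\sum_{i\le j}\langle\varepsilon_i+(\beta-g)X_i,fX_i\rangle-\lambda\mathsf{Pen}(g,f),$$
where $\mathsf{Pen}(\cdot,\cdot)$ is the bilinear form of the penalty. Hence, on $\Omega'$,

$$|\widehat\beta_j-g|_j^2\le C\Big(Q_j+\sum_{i\le j}\|(\beta-g)X_i\|^2+\lambda\mathsf{Pen}(g)\Big).\tag{A.11}$$

Let $g$ attain $\mathcal B=\mathcal B(\varrho)$. For $d\ge1$, put $\Lambda_j=\{D_j(\lambda)\le d\}$. Lemma 2 yields

$$\mathsf E\big(|\widehat\beta_j-g|_j^2;\Omega'\cap\Lambda_j\big)\le C(d+n\mathcal B).\tag{A.12}$$

*Prediction from the first $n'$ pairs.* Put $\Delta=\widehat\beta_{n'}-g$. On $\Omega$, we have $X_{n+1}=\bar U_{n+1}+A^LX_{n'+1}$. The kernel $\Delta$ and the event $\Omega'\cap\Lambda_{n'}$ are $\mathcal F_{n'}$-measurable, while $\bar U_{n+1}$ is independent of $\mathcal F_{n'}$. In particular,
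$$\mathsf E(\|\Delta\bar U_{n+1}\|^2\mid\mathcal F_{n'})=\|\Delta\|_{\bar\Gamma}^2.$$
Since $\Omega\cap\Lambda_n\subset\Omega'\cap\Lambda_{n'}$, (A.9) and (A.12) give
$$\mathsf E\big(\|\Delta X_{n+1}\|^2;\Omega\cap\Lambda_n\big)\le C(\mathcal B+d/n).$$

*Effect of the last $L$ pairs.* Put $\chi=\widehat\beta_n-\widehat\beta_{n'}$ and $\rho_i=\varepsilon_i+(\beta-g)X_i-\Delta X_i$. Subtracting the two sets of normal equations gives
$$|\chi|_n^2=\sum_{n'<i\le n}\langle\rho_i,\chi X_i\rangle.$$
On $\Omega$, (A.10) implies $|\chi|_n^2\le Cn^{-3/5}\sum\|\rho_i\|^2$. A second use of (A.10) gives
$$\|\chi X_{n+1}\|^2\le Cn^{-6/5}\sum_{n'<i\le n}\|\rho_i\|^2.$$
By (C.2), (A.10) and (A.12), the expectation of the last sum on $\Omega\cap\Lambda_n$ is at most $C(L+d+n\mathcal B)$.

Finally, $\widehat\beta-\beta=\chi+\Delta+(g-\beta)$ and $\mathsf E\|(g-\beta)X_{n+1}\|^2\le\mathcal B$. We have proved

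$$\mathsf E\big(\mathcal E_n;\ \Omega\cap\{D_n(\lambda)\le d\}\big)\le C\big(\mathcal B(\varrho)+d/n\big).\tag{A.13}$$

*Conclusion.* By Lemma 3 and Markov's inequality, $\mathsf P(D_n(\lambda)>d)\le\alpha$ for $d=C\alpha^{-1}(\varrho^{-1/a}+\log^2n)$. Markov's inequality applied to (A.13) now proves (i). Statement (ii) follows from (i) and (4).

For (iii), let $\lambda_*$ be the smallest point of the grid in (5) that exceeds $C_1n^{1/(a+1)}$. For large $n$ we have $\lambda_*\le2C_1n^{1/(a+1)}\le n$. If $C_1$ is large enough, Lemma 3 gives
$$\mathsf P(n\widehat\varrho>\lambda_*)\le\mathsf P(D_n(\lambda_*)>\lambda_*)\le\alpha.$$
By (4) and $k^{2m}\ge n\nu_n$, we have $\mathcal B(\lambda/n)\le C\lambda/n$ at every grid point. The event $\Omega$ does not depend on $\lambda$, and $n\widehat\varrho=\lambda$ implies $D_n(\lambda)\le\lambda$. Summing (A.13) with $d=\lambda$ over the geometric grid gives
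$$\mathsf E\big(\mathcal E_n;\ \Omega\cap\{n\widehat\varrho\le\lambda_*\}\big)\le\frac Cn\sum_{\lambda\le\lambda_*}\lambda\le C\psi_n.$$
Markov's inequality completes the proof. □

### Proof of Theorem 3

Enlarge $C_0$ so that $\|A^L\|^2\|\Gamma_X\|\le1/n$. For large $n$,
$$\mathsf E(\langle u,X_i\rangle^2;U_i\ne\bar U_i)\le\tfrac12\langle\Gamma_Xu,u\rangle.$$
For bounded predictors the event is null, because $U_i=X_i-A^LX_{i-L}$ is bounded. Under the fourth moment condition, use the Cauchy–Schwarz inequality.

It follows that $\Gamma_X\preceq4\bar\Gamma+4n^{-1}I$. By (A.8) and (A.9), $\|f\|_{\Gamma_X}^2\le Cn^{-1}|f|_n^2$ on $\Omega'$. Then (A.12) with $j=n$ gives
$$\mathsf E\big(\|\widehat\beta-\beta\|_{\Gamma_X}^2;\ \Omega'\cap\{D_n(\lambda)\le d\}\big)\le C(\mathcal B+d/n).$$
This event and $\widehat\varrho$ are determined by $X_1,\dots,X_n$. So the concluding argument of the preceding proof applies both to the error and to its conditional expectation.

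For the last assertion, note that Lemma 5 and (A.11) do not use (C.2). The operator $S_n$ is a sum of centered i.i.d. terms, so $\mathsf EQ_n\le\lambda^{-1}\mathsf E\|S_n\|_{HS}^2\le Cn/\lambda$. Use this bound in (A.11) in place of Lemma 2. □

### Proof of Theorem 4

We use Gaussian priors and the following fact: a normal variable of variance $v$ lies at distance at least $\sqrt v/10$ from any given point with probability at least $0.9$.

Let $e_0=1$ and $e_j(s)=\sqrt2\cos(\pi js)$. Fix $J\ge1$ such that no nonzero polynomial of degree less than $m$ is orthogonal to all of $e_0,\dots,e_J$. Put $N=\lceil n^{1/(a+1)}\rceil>J$ and
$$\zeta=\sum_{j\le J}g_je_j+N^{-b/2}\sum_{N<j\le2N}\sigma_je_j,$$
with independent standard normal $g_j$ and random signs $\sigma_j$. Innovations with this law satisfy (C.1), (C.2) and (C.4) for large $M$. For $\iota\in\{0,1\}$, take
$$\beta(s,t)=\iota+\sum_{N<j\le2N}\vartheta_je_j(s)e_1(t),\qquad\vartheta\sim\mathcal N(0,N^{-2m-1}I_N).$$
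This operator has spectral radius $\iota$, and its square is zero when $\iota=0$. Since $\mathsf E\|\beta\|_{H^m}^2$ is bounded by a constant depending only on $m$, (C.5) has prior probability at least $0.9$ for large $M$.

For independent regression, let the $X_i$ and $\varepsilon_i$, $i\ge0$, be independent copies of $\zeta$. For autoregression, let $X_0$ and the $\eta_i$, $i\ge0$, be such copies. Then $(X_i)_{i\ge1}$ is stationary if $\iota=0$, and $1$ is an eigenvalue if $\iota=1$. In every case, we also reveal the pair $(X_0,Y_0)$ to the predictor.

The vectors $z_i=(\langle X_i,e_j\rangle)_{N<j\le2N}$ are i.i.d. and independent of $\vartheta$. The likelihood depends on $\vartheta$ only through the regression of $\langle Y_i,e_1\rangle$ on $z_i$, which has standard normal errors. With $z=z_{n+1}$, the posterior law of $\langle\beta X_{n+1},e_1\rangle=\vartheta'z$ is therefore normal, with variance
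$$v=z'P^{-1}z\ge\frac{|z|^4}{z'Pz},\qquad P=N^{2m+1}I_N+\sum_{i=0}^nz_iz_i'.$$
Here $|z|^2=N^{1-b}$ and
$$\mathsf Ez'Pz=N^{1-b}\{N^{2m+1}+(n+1)N^{-b}\}\le CnN^{1-2b}.$$
So $v\ge cN/n\ge c\psi_n$ with probability at least $0.9$. With joint probability at least $0.7$, (C.5) holds and the squared error is at least $c\psi_n/100$. The first assertion follows.

For the second, we may assume $\delta\ge1/n$, since otherwise $\delta\le\psi_n$. Keep the innovations, put $X_1=0$, and let $\beta$ be the constant $\vartheta\sim\mathcal N(1+\delta/2,\delta^2/100)$. Then $x_i=\langle X_i,e_0\rangle$ is a scalar Gaussian autoregression. The posterior law of $\vartheta x_{n+1}$ is normal, with variance
$$v=\frac{x_{n+1}^2}{100\delta^{-2}+\sum_{i\le n}x_i^2}.$$

With prior probability at least $0.9$, $\vartheta\in[1+\delta/4,1+\delta]$. Given such a value, $x_{n+1}$ is centered normal with variance $w\ge n$, and $\mathsf Ex_i^2\le\vartheta^{-2(n+1-i)}w$. The denominator thus has mean at most $102w/\delta$, and $v\ge c\delta$ with conditional probability at least $0.9$. We conclude as before, using whichever construction gives the larger bound. □

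### Proof of Theorem 5

Let $P_0$ be the orthogonal projection onto the polynomials of degree less than $m$, and let $e$ be the normalized Legendre polynomial of degree $m$ on $[0,1]$. Take $\beta(s,t)=(1+\delta_n)e(s)e(t)$. Let $\eta_0,\eta_1,\dots$ be independent standard Gaussian vectors in the range of $P_0$.

Starting from $X_1=x_1e+\eta_0$, we have $X_i=x_ie+\eta_{i-1}$ with $x_i=(1+\delta_n)^{i-1}x_1$. Choose $x_1>0$ so that $\sum_{i\le n}x_i^2=\kappa\lambda$, where $\lambda=n\varrho$ and $\kappa\in(0,1]$ is fixed below. The stated conditions hold, and summing the geometric series gives $x_{n+1}^2\ge2\kappa\lambda\delta_n$.

With probability tending to one, $\sum_{i<n}\eta_i^{\otimes2}\succeq nP_0/2$. On that event,
$$n\|P_0u\|^2\le4\sum_{i\le n}\langle u,X_i\rangle^2+4\lambda\|u\|^2.$$
Poincaré's inequality and $\lambda/n\to0$ then give
$$n\|P_0u\|^2+\lambda\|u\|_m^2\le C\Big(\sum_{i\le n}\langle u,X_i\rangle^2+\lambda\|u^{(m)}\|^2\Big),$$
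with $C$ independent of $\kappa$. This inequality replaces (A.8) in the derivation of (A.11) for $j=n$. Taking $g=0$, we obtain
$$n\int\|P_0\widehat\beta(\cdot,t)\|^2dt+\lambda\|\widehat\beta\|^2\le C|\widehat\beta|_n^2\le C(Q_n+\kappa\lambda).$$

The predictors lie in a space of dimension $m+1$, and $\nu_n\le Cn$. Lemma 2 therefore gives $\mathsf EQ_n\le C\log n=o(\lambda)$. Fix $\kappa$ so small that the right side above is at most $\lambda/4$ with probability tending to one. Then $\|\widehat\beta e\|\le1/2$ and $\|\widehat\beta\eta_n\|\le\sqrt\varrho\,\|\eta_n\|$, so
$$\mathcal E_n^{1/2}\ge\tfrac12x_{n+1}-\sqrt\varrho\,\|\eta_n\|\ge\sqrt\varrho\,\big(\sqrt{\kappa n\delta_n/2}-\|\eta_n\|\big).$$
Since $n\delta_n\to\infty$ and $\|\eta_n\|=O_P(1)$, the theorem follows. □

## References

[1] J.O. Ramsay, B.W. Silverman, Functional Data Analysis, 2nd ed., Springer, New York, 2005.

[2] D. Bosq, Linear Processes in Function Spaces, Springer, New York, 2000.

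[3] H. Cardot, F. Ferraty, P. Sarda, Spline estimators for the functional linear model, Statist. Sinica **13** (2003) 571–591.

[4] L. Prchal, P. Sarda, Spline estimator for the functional linear regression with functional response, preprint.

[5] C. Crambes, A. Kneip, P. Sarda, Smoothing splines estimators for functional linear regression, Ann. Statist. **37** (2009) 35–72.

[6] C. Crambes, A. Mas, Asymptotics of prediction in functional linear regression with functional outputs, Bernoulli **19** (2013) 2627–2651.

[7] H. Lian, Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces, J. Multivariate Anal. **140** (2015) 395–402.

[8] X. Sun, P. Du, X. Wang, P. Ma, Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework, J. Amer. Statist. Assoc. **113** (2018) 1601–1611.

[9] H. Dette, J. Tang, Statistical inference for function-on-function linear regression, Bernoulli **30** (2024) 304–331.

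[10] S. Yan, F. Yao, Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality, arXiv:2608.25468 (2026).

[11] D. Wang, Z. Zhao, R. Willett, C.Y. Yau, Functional autoregressive processes in reproducing kernel Hilbert spaces, arXiv:2011.13993 (2020).

[12] A. Mas, A. Roche, Minimax prediction in the functional autoregressive model, arXiv:2607.04823 (2026).

[13] B.K. Beare, W.-K. Seo, Representation of I(1) and I(2) autoregressive Hilbertian processes, Econometric Theory **36** (2020) 773–802.

[14] M. Franchi, P. Paruolo, Cointegration in functional autoregressive processes, Econometric Theory **36** (2020) 803–839.

[15] K. Nam, W.-K. Seo, Functional regression with nonstationarity and error contamination: application to the economic impact of climate change, arXiv:2509.08591 (2025).

[16] U. Ghai, H. Lee, K. Singh, C. Zhang, Y. Zhang, No-regret prediction in marginally stable systems, Conference on Learning Theory, 2020; arXiv:2002.02064.

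[17] A. Tsiamis, G.J. Pappas, Online learning of the Kalman filter with logarithmic regret, IEEE Trans. Automat. Control **68** (2023) 2774–2789.

[18] L.L. Schumaker, Spline Functions: Basic Theory, Wiley, New York, 1981.

[19] P.L. Bartlett, O. Bousquet, S. Mendelson, Local Rademacher complexities, Ann. Statist. **33** (2005) 1497–1537.

[20] W.A. Fuller, D.P. Hasza, Properties of predictors for autoregressive time series, J. Amer. Statist. Assoc. **76** (1981) 155–161.

[21] T.L. Lai, C.Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Ann. Statist. **10** (1982) 154–166.

[22] X. Chen, D.M. Kane, E. Price, Z. Song, Fourier-sparse interpolation without a frequency gap, IEEE Symposium on Foundations of Computer Science, 2016.

[23] R.I. Oliveira, Sums of random Hermitian matrices and an inequality by Rudelson, Electron. Commun. Probab. **15** (2010) 203–212.
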